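\documentclass[10pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title{\Large\bf Quasi-polynomial Query Bounds for the Leader's Initial Gain in a Linear-quadratic Mean-Field Stackelberg Game with Random Exit Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.5in}
\noindent{\bf Abstract.} Gou, Huang and Wang introduced a scalar linear-quadratic mean-field Stackelberg game whose leader exits at a random time, and asked for a feedback representation of her strategy. We study the cost of computing the first number that such a representation must supply, her gain at time zero. We treat the exit intensity as a black-box functional of the Brownian path and count its evaluations. The coefficients are bounded by an absolute constant, the initial state is $1$, and the leader's state does not jump at the exit. For a large horizon $T$, every randomized algorithm with accuracy $1/3$ needs $\exp(c_*\log^2T)$ evaluations in the worst case, even if the uncontrolled state is constant. Conversely, if the uncontrolled equation amplifies perturbations by at most $\Lambda$, then $\exp(C_*\log^2(T\Lambda/\varepsilon))$ evaluations give accuracy $\varepsilon$. The query complexity is therefore $T^{\Theta(\log T)}$ when $\varepsilon\le1/3$ and $\Lambda/\varepsilon$ is at most polynomial in $T$.
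\end{minipage}
\end{center}

\section{Introduction}

In a Stackelberg game, a leader commits to a strategy and the followers reply with a Nash equilibrium among themselves. For linear-quadratic stochastic games with one follower, Yong \cite{Yong} showed that the leader has to control a forward-backward system, and that her strategy has a feedback representation when certain Riccati equations are solvable. With deterministic coefficients these are ordinary differential equations. With random coefficients they are backward stochastic equations, and mean-field terms obstruct the usual decoupling. For the latter case, Yang, Xiong and Wang \cite{YXW} recently gave an optimality system and a neural-network solver.

Gou, Huang and Wang \cite{GHW} introduced a mean-field game with two followers in which the leader leaves at a random time. The state is scalar, and the coefficients are deterministic apart from a switch at the exit. The exit intensity, however, may depend on the whole Brownian past. They describe the leader's strategy by a linear forward-backward system, derive a stochastic Riccati equation in a special case, and leave the general feedback representation open. The purpose of such a representation is to let the leader compute her action. We ask how cheap that computation can be, whatever form the representation takes.

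General simulation methods do not settle this question. Sparse sampling \cite{KMN} has a cost exponential in the horizon, and the bounds for multilevel Picard iteration \cite{HJKNW} contain constants exponential in the horizon. Lower bounds are known for general Markov decision problems \cite{KMN,Bell}, but they do not address unconstrained linear-quadratic problems with a polynomially conditioned optimality system. The following example indicates where the difficulty of the game comes from.

\begin{example}\label{ex:intro}
A stock starts at $1$. A coin $\xi_1$ is tossed, the followers act, and the leader is charged heavily for the stock that remains. After a second coin $\xi_2$, she can cheaply move the stock to a level $y$, for which the followers are charged. With suitable weights, the followers remove $\E[y|\xi_1]$ in advance. The leader thus avoids her charge by announcing a $y$ with $\E[y|\xi_1]=1$. At the end she pays heavily for $y$, unless she has exited. So she does well if, for every value of $\xi_1$, some value of $\xi_2$ makes her exit likely.
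\end{example}

Repeating this pattern makes the leader evaluate an AND--OR tree. The closest earlier lower bound that we know comes from quantum query complexity. Zhan, Kimmel and Hassidim \cite{ZKH} proved a classical bound $n^{\Omega(\log\log n)}$ for a class of such trees of depth $n$, and Jeffery and Kimmel \cite{JK} related that class to flows of small energy. Our certificates (Definition \ref{def:cert}) are bounded flows of this kind. A different construction, based on random walks, gives $n^{\Omega(\log n)}$ for trees with polynomially bounded flows. This is what is needed to match our upper bound.

We work with uniformly bounded coefficients, initial state $1$ and no jump at the exit. The results are as follows.
\begin{enumerate}[(i)]
\item Computing the leader's initial gain to accuracy $1/3$ requires $T^{\Omega(\log T)}$ evaluations of the intensity in the worst case, even when the state equation contains only the controls (Theorem \ref{thm:lower}). Hence no feedback representation for the model of \cite{GHW} can be evaluated from a black-box intensity at polynomial cost. No complexity-theoretic hypothesis is used.
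\item If the uncontrolled equation grows at most polynomially, then $T^{O(\log T)}$ evaluations suffice. This holds with diffusion, mean-field terms and an arbitrary path-dependent intensity (Theorem \ref{thm:upper}).
\item Without a growth condition, exponentially many evaluations can be necessary (Example \ref{ex:growth}).
\end{enumerate}

Section 2 states the game and the computational problem. Section 3 proves the bounds, and Section 4 discusses their scope.

\section{Problem Formulation}

Let $T\ge2$ and let $B$ be a standard Brownian motion. An \emph{intensity} is a predictable functional $\gamma:[0,T]\times C[0,T]\to[0,1]$. Take a unit Poisson point process $\mathcal P$ on $[0,T]\times[0,1]$, independent of $B$, and set
\begin{equation}\label{thin}
\tau_0=\min\{t:(t,u)\in\mathcal P,\ u<\gamma(t,B)\},\qquad \tau=\tau_0\wedge T,
\end{equation}
with $\min\emptyset=\infty$. Let $\F$ be the progressive enlargement of the Brownian filtration by $\tau_0$. Then $\mathbb P(\tau_0>t|B)=\exp(-\int_0^t\gamma\,ds)$, the process $B$ is an $\F$-Brownian motion, and $\I_{\tau_0\le t}-\int_0^{t\wedge\tau}\gamma\,ds$ is an $\F$-martingale. These are the immersion and intensity hypotheses $(D)$ and $(E)$ of \cite{GHW}.

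The leader chooses $v_0$ on $[0,\tau]$, and the followers choose $v_1,v_2$ on $[0,T]$. Controls are $\F$-progressive and square integrable. With $b=b_0\I_{[0,\tau]}$, the state satisfies
\begin{equation}\label{state}
\begin{cases}
dX=[aX+\overline a\,\overline X+b_1v_1+b_2v_2+bv_0]\,dt+[cX+\overline c\,\overline X]\,dB_t,\quad X(0)=1,\\
\overline X(t)=(\mathsf MX)(t):=\I_{t<\tau}\,\E[X(t)]+\I_{t\ge\tau}\,\E[X(t)|\F_\tau].
\end{cases}
\end{equation}

\begin{defn}
The costs of follower $i=1,2$ and of the leader are
\begin{align*}
C_i&=\E\Big[\int_0^T(p_iX^2+\overline p_i\overline X^2+q_iv_i^2)\,dt+r_i(T)X^2(T)\Big],\\
C_0&=\E\Big[\int_0^\tau(p_0X^2+\overline p_0\overline X^2+q_0v_0^2)\,dt+r_0(\tau)X^2(\tau)\Big].
\end{align*}
The followers answer each $v_0$ with an open-loop Nash equilibrium. The \emph{value} $V$ is the infimum over $v_0$ of the resulting cost $C_0$.
\end{defn}

These costs are $-2$ times the objective functions of \cite{GHW}. We have set the jump coefficients $d_0,\overline d_0$ of that paper to zero, so that the leader's state is $X$ itself.

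\begin{assumption}\label{ass}
Each of $a,\overline a,c,\overline c,b_i,p_i,\overline p_i,q_i,r_i$ $(i=1,2)$ equals one deterministic function on $[0,\tau)$ and another on $[\tau,T]$. The functions $b_0,p_0,\overline p_0,q_0,r_0$ are deterministic. Moreover, for $j=0,1,2$:
\begin{enumerate}[$(A)$]
\item all these functions, and $1/q_j$, are measurable and bounded in absolute value by $3$;
\item the functions defining $p_j,\overline p_j,q_j,r_j$ are continuous and positive;
\item $b_1^2/q_1=b_2^2/q_2=:l$.
\end{enumerate}
\end{assumption}

These are hypotheses $(A)$--$(C)$ of \cite{GHW}, with a bound that does not depend on $T$.

It is convenient to keep the state and the filtration constant on $[T,T+1]$. There we set $q_j=1$ and all other coefficients to zero. Let $\HH$ be the Hilbert space of square integrable $\F$-progressive processes on $[0,T+1]$. Define
\[
(\mathsf Jz)(t)=\int_0^tz\,ds,\qquad
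(\mathsf Az)(t)=\int_0^t(az+\overline a\,\mathsf Mz)\,ds+\int_0^t(cz+\overline c\,\mathsf Mz)\,dB_s .
\]
Since $\E(\mathsf Mz)(t)^2\le2\E z(t)^2$, Picard iteration shows that $\Phi=(I-\mathsf A)^{-1}$ is bounded on $\HH$. Its norm measures the growth of the uncontrolled equation.

\begin{prob}\label{prob}
Let $\Lambda\ge1$ and $0<\varepsilon<1$. An algorithm knows $T,\Lambda,\varepsilon$ and the deterministic functions in Assumption \ref{ass}. It learns about the intensity only by \emph{queries}: it names a pair $(t,\omega)$ and receives $\gamma(t,\omega)$. Queries may be adaptive and randomized. All other work, including drawing Brownian paths, is free.

Find the least number $\mathcal Q(T,\Lambda,\varepsilon)$ of queries with which some algorithm returns $V$ within $\varepsilon$, with probability at least $2/3$, for every game satisfying Assumption \ref{ass} and $\|\Phi\|\le\Lambda$.
\end{prob}

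\begin{remark}
If $a=\overline a=c=\overline c=0$, then $\Phi=I$. If $\overline a=\overline c=0$ and $2a+c^2\le0$, then It\^o's formula and Gronwall's inequality give $\|\Phi\|=O(T)$.
\end{remark}

Below, $\kappa\ge2$ is a size parameter, and constants in $O(\cdot)$ are absolute.

\section{Main results}

We first show that $V$ is the leader's initial gain. We then build games that evaluate Boolean functions, deduce the lower bound, and prove the upper bound.

\subsection{The followers' equilibrium and the leader's initial gain}

We use the classical Hilbert space approach to linear-quadratic games (cf.\ \cite{LR}) and do not rely on the formulas of \cite{GHW}. For a predictable process $z$,
\begin{equation}\label{comp}
\E\big[r_0(\tau_0)z^2(\tau_0)\I_{\tau_0\le T}\big]=\E\int_0^\tau\gamma r_0z^2\,dt .
\end{equation}
Extend the controls by zero. Then $C_j=\langle X,W_jX\rangle+\langle v_j,q_jv_j\rangle$, where
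\begin{align*}
W_i&=p_i+r_i(T)\I_{t>T}+\mathsf M^*\overline p_i\mathsf M\qquad(i=1,2),\\
W_0&=(p_0+\gamma r_0)\I_{t<\tau}+r_0(T)\I_{t>T}\I_{\tau_0>T}+\mathsf M^*\overline p_0\I_{t<\tau}\mathsf M .
\end{align*}
Also $(\mathsf J^*z)(t)=\E[\int_t^{T+1}z\,ds|\F_t]$. Put $l_0=b^2/q_0$ and introduce the nonnegative operators
\[
K=\mathsf Jl\mathsf J^*,\quad K_0=\mathsf Jl_0\mathsf J^*,\quad
\widetilde W=\Phi^*(W_1+W_2)\Phi,\quad \widetilde W_0=\Phi^*W_0\Phi .
\]

\begin{lemma}\label{lem:value}
Let Assumption \ref{ass} hold, except that $p_j,\overline p_j,r_j$ may vanish. The followers have a unique equilibrium for each $v_0$, the leader has a unique optimal control $v_0^*$, and
\begin{equation}\label{value}
V=\langle1,\Psi(I+K_0\Psi)^{-1}1\rangle,\qquad
\Psi=(I+\widetilde WK)^{-1}\widetilde W_0(I+K\widetilde W)^{-1}.
\end{equation}
Moreover, $v_0^*=-q_0^{-1}bP$ for a c\`adl\`ag process $P$ with $P(0)=V$.

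For $\kappa\ge T$, the expression \eqref{value} is a $\kappa^{O(1)}$-Lipschitz function of the nonnegative operators $K,K_0,\widetilde W,\widetilde W_0$ of norm at most $\kappa$.
\end{lemma}

\begin{proof}
For nonnegative operators $K,W$ we have
\[
(I+KW)^{-1}=I-K^{1/2}(I+K^{1/2}WK^{1/2})^{-1}K^{1/2}W,
\]
so $\|(I+KW)^{-1}\|\le1+\|K\|\|W\|$. The resolvent identity now gives the Lipschitz bound.

Write $X=\Phi Z$ with $Z=1+\mathsf J(b_1v_1+b_2v_2+bv_0)$. By strict convexity, $(v_1,v_2)$ is an equilibrium exactly when
\begin{equation}\label{foc}
v_i=-q_i^{-1}b_i\mathsf J^*\Phi^*W_i\Phi Z,\qquad i=1,2.
\end{equation}
By $(C)$, this gives $(I+K\widetilde W)Z=D$, where $D=1+\mathsf Jbv_0$. Conversely, the unique solution $Z$ of this equation defines an equilibrium through \eqref{foc}.

The leader therefore minimizes $\langle v_0,q_0v_0\rangle+\langle D,\Psi D\rangle$. The unique minimizer satisfies $v_0=-q_0^{-1}bP$ with $P=\mathsf J^*\Psi D$, and hence $(I+K_0\Psi)D=1$. Its cost is
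\[
\langle K_0\Psi D+D,\Psi D\rangle=\langle1,\Psi D\rangle=P(0).\qedhere
\]
\end{proof}

In the games constructed next, $b_0=q_0=1$ near time zero. The right-continuous version of the optimal control then starts at $v_0^*(0)=-V$.

\subsection{A game that evaluates a Boolean function}

Let $\xi=(\xi_1,\dots,\xi_{2n})$ consist of independent fair signs. Write $\E_k$ for conditional expectation given $\xi_1,\dots,\xi_k$.

\begin{defn}\label{def:cert}
Let $f:\{-1,1\}^{2n}\to\{0,1\}$. Let $(U_k)_{k=0}^{2n}$ be a martingale for the filtration of the signs, with $U_0=1$ and $0\le U_k\le\rho$.
\begin{itemize}
\item $U$ is an \emph{even certificate} of size $\rho$ for $f$ if $U_{2j-1}=U_{2j-2}$ for all $j$, and $U_{2n}=0$ on $\{f=0\}$.
\item $U$ is an \emph{odd certificate} of size $\rho$ for $f$ if $U_{2j}=U_{2j-1}$ for all $j$, and $U_{2n}=0$ on $\{f=1\}$.
\end{itemize}
\end{defn}

No function has both kinds, since their product would be a martingale that starts at $1$ and ends at $0$.

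Fix positive integers $n,\rho$. Put $M=9(n+1)\rho^2$ and $s_j=n+1-j$. The function $\chi(t)=4\operatorname{dist}(t,\mathbb Z)$ is continuous, vanishes at the integers and has integral $1$ over each unit interval.

In the following game $q_0=q_1=q_2=1$, and every coefficient not mentioned is zero, including $\gamma$. On $[0,1]$ let $b_0=1$. Then come $n$ rounds, of which the $j$th has six consecutive periods:
\begin{center}
\begin{tabular}{ccl}
period & length & \\ \hline
1 & $1$ & the sign of the Brownian increment defines $\xi_{2j-1}$\\
2 & $1$ & the followers act: $b_1=b_2=s_j^{-1/2}$\\
3 & $M$ & the leader is charged: $p_0=\chi$\\
4 & $1$ & the sign of the Brownian increment defines $\xi_{2j}$\\
5 & $M$ & the leader acts: $b_0=1$\\
6 & $1$ & the followers are charged: $p_1=p_2=\chi/2$
\end{tabular}
\end{center}
After the last round, $\gamma=f(\xi)$ for $M$ time units, and then $p_0=\chi$ for $M$ time units. The total length is $O(n^2\rho^2)$, and any longer horizon is obtained by adding idle time. Only the intensity depends on $f$.

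\begin{lemma}\label{lem:relay}
If $f$ has an even certificate of size $\rho$, then $V\le1/9$. If $f$ has an odd certificate of size $\rho$, then $V\ge9/10$.
\end{lemma}

\begin{proof}
Let $X_j^-$ and $X_j^+$ be the constant values of the state in periods 3 and 6 of round $j$, and let $X_0^+=X(1)$. No exit occurs during the rounds, so
\begin{equation}\label{cost}
C_0=\E\int_0^\tau v_0^2\,dt+M\sum_{j=1}^n\E(X_j^-)^2+M\E\big[e^{-Mf(\xi)}(X_n^+)^2\big].
\end{equation}
By \eqref{foc}, the equilibrium state is characterized by the followers' total drift being
\begin{equation}\label{drift}
-s_j^{-1}\,\E[X_j^++\dots+X_n^+\,|\,\F_t]
\end{equation}
in period 2 of round $j$, and zero at other times.

Let $U$ be an even certificate. Let the leader play $U_{2j}/M$ in period 5 of round $j$, and zero otherwise. If the followers' drift in period 2 is $-U_{2j-2}$, then $X_j^-=0$ and $X_j^+=U_{2j}$ for all $j$. For these states, \eqref{drift} equals $-U_{2j-1}=-U_{2j-2}$, so they are the equilibrium states. By \eqref{cost},
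\[
V\le n\rho^2/M+Me^{-M}\rho^2\le(n+1)\rho^2/M=1/9 .
\]

Now let $U$ be an odd certificate and let $v_0$ be arbitrary. Put $y_j=\E[X_j^+|\xi]$ and $e_j=\E[X_j^-|\xi]$. Later Brownian increments are independent of the past. Hence $y_j$ depends only on the first $2j$ signs, and $e_j$ only on the first $2j-1$. Integrating \eqref{drift} and applying $\E_{2j-1}$ gives
\[
s_j(y_{j-1}-e_j)=\E_{2j-1}[y_j+\dots+y_n].
\]
Set $\theta_j=s_{j+1}/s_j\in[0,1)$ for $1\le j\le n$, and $\theta_0=e_{n+1}=0$. The equations for $j$ and $j+1$ together yield
\[
y_{j-1}-e_j=\E_{2j-1}[y_j-\theta_je_{j+1}].
\]
Multiply by $U_{2j-1}=U_{2j}$, take expectations and sum over $j$. Since $\E[U_{2j-1}y_{j-1}]=\E[U_{2j-2}y_{j-1}]$, the sum telescopes to
\[
y_0=\E[U_{2n}y_n]+\sum_{j=1}^n\E\big[(U_{2j}-\theta_{j-1}U_{2j-2})e_j\big].
\]
All multipliers are bounded in absolute value by $\rho$, and $U_{2n}$ vanishes on $\{f=1\}$. The Cauchy--Schwarz inequality gives
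\[
y_0^2\le(n+1)\rho^2\Big(\E[\I_{f=0}\,y_n^2]+\sum_{j=1}^n\E e_j^2\Big).
\]
By Jensen's inequality in \eqref{cost}, we obtain $C_0\ge(1-y_0)^2+9y_0^2\ge9/10$.
\end{proof}

\subsection{The lower bound}

For a partial Boolean function $g$, let $\mathrm R(g)$ be the number of input bits that a randomized algorithm must read, in the worst case, to compute $g$ with error probability at most $1/3$.

Our inputs are tables of functions $f:\{-1,1\}^{2m}\to\{0,1\}$. Put $g(f)=1$ if $f$ has an even certificate of size $3$, and $g(f)=0$ if $f$ has an odd certificate of size $3$. Otherwise $g(f)$ is undefined.

\begin{lemma}\label{lem:walk}
Let $Q$ be a positive integer, $h=40Q^2$ and $m=60Qh^2$. Then $\mathrm R(g)>Q$.
\end{lemma}

\begin{proof}
\emph{Step 1: two input distributions.} View $\xi$ as a path in the $4$-ary tree of depth $m$, whose $j$th edge has the label $(\xi_{2j-1},\xi_{2j})$. Give each inner vertex $v$ an independent fair sign $\epsilon_v$. The edge out of $v$ with label $(\xi',\xi'')$ carries the step $\epsilon_v\xi''$ under $\mu_1$, and the step $\epsilon_v\xi'$ under $\mu_0$. The steps along a path form a walk started at $0$. With $h'=h+2Q$, put $f(\xi)=1$ if this walk reaches $h'$ without first reaching $-h'$, and $f(\xi)=0$ otherwise.

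Fix the signs $\epsilon_v$ and let $\xi$ be uniform. The steps are then independent and fair. A simple random walk leaves $(-h',h')$ in expected time $h'^2\le m/3$, so symmetry gives $\E f\in[1/3,1/2]$.

Under $\mu_1$, the first $j-1$ steps are determined by $\xi_1,\dots,\xi_{2j-2}$. The other steps are independent and fair given $\xi_1,\dots,\xi_{2j-1}$. Thus $\E_{2j-1}f=\E_{2j-2}f$, and $\E_kf/\E f$ is an even certificate of size $3$. Under $\mu_0$ the same argument gives $\E_{2j}f=\E_{2j-1}f$, and $\E_k(1-f)/\E(1-f)$ is an odd certificate of size $3$. Hence $g=\iota$ on the support of $\mu_\iota$, for $\iota=0,1$.

\emph{Step 2: a coupling.} Fix a deterministic algorithm that reads at most $Q$ values of $f$. Give all edges independent fair \emph{reference steps}. In the \emph{reference run}, a query is answered by $1$ exactly when the reference walk on that path reaches $h$ without first reaching $-h$.

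We generate the run under $\mu_\iota$ from the same randomness. When a queried path passes through $v$ for the first time, choose $\epsilon_v$ so that the step on the outgoing edge used equals its reference step. This run has not yet looked at that reference step. So $\epsilon_v$ is a fresh fair sign, and the run has the correct law.

Each query adds at most one edge on which the two steps can differ, namely the edge by which it leaves the previously visited subtree. Consequently the two walks differ by at most $2Q$ along every queried path.

Call a path \emph{good} if its reference walk has the following two properties:
\begin{itemize}
\item it first hits $\{-h,h\}$ within $m/2$ steps, at the point $\sigma h$, say;
\item it then reaches $\sigma(h+4Q)$ within $m/2$ further steps and before $-\sigma h$.
\end{itemize}
On a good path, every nearest-neighbor walk that stays within $2Q$ of the reference walk reaches $\sigma h'$ before $-\sigma h'$. By induction on the queries, the two runs coincide if all paths queried in the reference run are good.

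\emph{Step 3: the probability of a bad path.} In the reference run, reveal the steps on each queried path only until the walk hits $\pm h$ or the path ends. Each query reveals at most $h^2$ new steps in conditional expectation. So the greatest revealed depth exceeds $m/2$ with probability at most $2Qh^2/m=1/30$.

Otherwise, condition on everything revealed during the run. This fixes the queried paths, while the steps below their hitting vertices remain independent and fair. A simple random walk started at $h$ reaches $-h$ before $h+4Q$ with probability at most $2Q/h$. It reaches one of these points in expected time $8Qh$. The probability that some queried path is bad is therefore at most
\[
\frac1{30}+Q\Big(\frac{2Q}{h}+\frac{16Qh}{m}\Big)\le\frac1{30}+\frac1{20}+\frac1{150}<\frac1{10}.
\]

The reference run does not depend on $\iota$. Hence the probabilities of the output $1$ under $\mu_0$ and $\mu_1$ differ by at most $1/5$. By averaging, the same holds for randomized algorithms. An algorithm for $g$ would need a difference of at least $1/3$.
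\end{proof}

We amplify this bound by composition. For partial Boolean functions $F$ and $g$, define $(F\circ g)(x_1,\dots,x_N)=F(g(x_1),\dots,g(x_N))$ whenever the right side is defined. Gavinsky, Lee, Santha and Sanyal \cite[Corollary 1]{GLSS} proved that, for an absolute constant $c_1>0$,
\begin{equation}\label{glss}
\mathrm R(F\circ g)\ge c_1\,\mathrm R(F)\sqrt{\mathrm R(g)} .
\end{equation}
Their statement uses error probability $4/9$ for $F$. Since our $F$ is Boolean, majority voting shows that this only changes the constant.

\begin{thm}\label{thm:lower}
There are absolute constants $c_*,c_0>0$ such that, for all sufficiently large $T$,
\[
\mathcal Q(T,1,1/3)\ge\exp(c_*\log^2T).
\]
For each such $T$, the bound holds for a single choice of the deterministic coefficients. In that choice $a=\overline a=c=\overline c=0$, the followers are identical, $q_j=1$, and all state weights are at least $T^{-c_0}$.
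\end{thm}

\begin{proof}
Let $k=\lfloor(\log_3T)/13\rfloor$ and $Q=3^k$, and take $m$ and $g$ from Lemma \ref{lem:walk}. Define $g_1=g$ and $g_{r+1}=g_r\circ g$. An input of $g_{r+1}$ is a function $f$ on $\{-1,1\}^{2mr}\times\{-1,1\}^{2m}$, and $g_r$ is applied to the function $x\mapsto g(f(x,\cdot))$.

We claim that $g_r(f)=1$ implies that $f$ has an even certificate of size $3^r$. For the induction step, take an even certificate $U$ of size $3^r$ for $x\mapsto g(f(x,\cdot))$. Wherever $U_{2mr}(x)\ne0$, the function $f(x,\cdot)$ has an even certificate $U^x$ of size $3$. Continue $U$ by $U_{2mr}(x)U^x$ there, and by zero elsewhere. This proves the claim. In the same way, $g_r(f)=0$ gives an odd certificate of size $3^r$.

Use the game of Lemma \ref{lem:relay} with $n=mk$ and $\rho=3^k$. Its length is $O(k^23^{12k})$, which is at most $T$ for large $T$. Add $T^{-c_0}$ to all the weights $p_j,\overline p_j,r_j$, so that Assumption \ref{ass} holds. By Lemma \ref{lem:value}, this changes $V$ by at most $1/100$ if $c_0$ is large enough.

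An estimate of $V$ within $1/3$ now exceeds $1/2$ exactly when $g_k(f)=0$. Each query to $\gamma$ can be answered by reading at most one value of $f$. By \eqref{glss} and Lemma \ref{lem:walk},
\[
\mathcal Q(T,1,1/3)\ge\mathrm R(g_k)\ge(c_13^{k/2})^{k-1}\ge3^{k^2/3}
\]
for large $k$.
\end{proof}

\subsection{The upper bound}

We first solve linear systems on a finite tree, then pass to a filtration that can be simulated, and finally discretize the game.

The first lemma alternates extrapolation in a parameter with a correction that squares the error. The correction plays the role of a Newton--Kleinman step \cite{Kle}. It is computed by inverse-probability sampling on the tree, as in \cite{HT,Knu}.

\begin{lemma}\label{lem:tree}
Let $H$ be a real symmetric block matrix indexed by the vertices of a finite rooted tree, with $H_{vw}=0$ unless $v,w$ are equal or adjacent. Suppose that the block size, the number of children of each vertex and $\|H\|$ are at most $\kappa$. Then the root block of $(I+\mathrm iH)^{-1}$ can be computed within $1/\kappa$, with probability at least $4/5$, by reading $\kappa^{O(\log\kappa)}$ blocks.
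\end{lemma}

\begin{proof}
Let $H_v$ be the restriction of $H$ to the subtree rooted at $v$, and let $G_v(u)$ be the $(v,v)$ block of $(I+\mathrm ie^uH_v)^{-1}$. This matrix is complex symmetric. It is analytic and bounded by $2$ on $|\operatorname{Im}u|\le1$, because there $|1+\mathrm ie^ut|\ge\cos1$ for real $t$. For real $u$ we have $\|G_v(u)\|\le1$ and $\|G_v(u)-I\|\le\kappa e^u$. We need its value at the root for $u=0$.

\emph{Step 1: squaring the error.} Fix a real $u\le0$ and a vertex $o$. Work on the subtree of $o$, and put $A=I+\mathrm ie^uH_o$. Write $v^-$ for the parent of $v$, and define
\[
(\mathcal Nx)_o=0,\qquad(\mathcal Nx)_v=-G_vA_{vv^-}x_{v^-}\quad(v\ne o).
\]
The Schur complement formula reads $G_v^{-1}=A_{vv}-\sum_{w^-=v}A_{vw}G_wA_{wv}$. It gives
\[
A=(I-\mathcal N)^\top D(I-\mathcal N),\qquad D=\operatorname{diag}(G_v^{-1}).
\]
Here $\|\mathcal N\|\le\kappa$, since different parents have disjoint sets of children. Also $\|D\|\le2\kappa+\kappa^2$ and $\|A^{-1}\|\le1$. With $\beta=12\kappa^3$, the identity $(I-\mathcal N)^{-1}=A^{-1}(I-\mathcal N)^\top D$ gives $\|(I-\mathcal N)^{-1}\|\le\beta/2$.

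Suppose we have matrices $\widehat G_v$ with $\|\widehat G_v-G_v\|\le\delta\le\beta^{-2}$ for all $v$, and define $\widehat{\mathcal N}$ from them. Then $\|\widehat{\mathcal N}-\mathcal N\|\le\beta\delta$ and $\|(I-\widehat{\mathcal N})^{-1}\|\le\beta$. For a real unit vector $e$ placed at $o$, put
\[
x=A^{-1}e=(I-\mathcal N)^{-1}G_oe,\qquad\widehat x=(I-\widehat{\mathcal N})^{-1}\widehat G_oe .
\]
From $(I-\widehat{\mathcal N})(\widehat x-x)=(\widehat G_o-G_o)e+(\widehat{\mathcal N}-\mathcal N)x$ we get $\|\widehat x-x\|\le2\beta^2\delta$, and so $\|\widehat x\|\le3$. Therefore
\begin{equation}\label{square}
\big|2e^\top\widehat x_o-\widehat x^\top A\widehat x-e^\top G_oe\big|
=\big|(\widehat x-x)^\top A(\widehat x-x)\big|\le4\beta^5\delta^2 .
\end{equation}

\emph{Step 2: sampling the quadratic form.} Write $\widehat x^\top A\widehat x=\sum_vs_v$, where
\[
s_v=\widehat x_v^\top A_{vv}\widehat x_v+2\sum_{w^-=v}\widehat x_v^\top A_{vw}\widehat x_w .
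\]
The restriction of $\widehat x$ to the subtree of $v$ is obtained by applying $(I-\widehat{\mathcal N})^{-1}$ to $\widehat x_v$, placed at $v$. Its norm is thus at most $\beta|\widehat x_v|$. Hence the sum $S_v$ of the $s_w$ over this subtree satisfies $|S_v|\le\beta^3|\widehat x_v|^2$.

For a parameter $\mu>0$, put $\pi_o=1$ and $\pi_v=\min\{\pi_{v^-},\mu|\widehat x_v|^2\}$. Keep $o$, and independently keep each child $v$ of a kept vertex with probability $\pi_v/\pi_{v^-}$. The expected number of kept vertices is at most $1+9\mu$. Only these vertices and their children need to be examined.

If $\pi_v=0$, then $\widehat x_v=0$. So $\sum_{v\text{ kept}}s_v/\pi_v$ is an unbiased estimate of $\widehat x^\top A\widehat x$. Exposing the choices level by level shows that its variance is
\[
\sum_{v\ne o,\ \pi_v>0}\Big(\frac1{\pi_v}-\frac1{\pi_{v^-}}\Big)|S_v|^2\le\frac{9\beta^6}{\mu}.
\]
The inequality holds because a term is nonzero only if $\pi_v=\mu|\widehat x_v|^2$.

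Let $0<\eta<1$. We recover $G_o$ by polarization from at most $\kappa^2$ vectors $e$. Take $\mu$ to be a sufficiently large fixed power of $\beta/\eta$. By \eqref{square} and the inequalities of Chebyshev and Markov, with probability at least $9/10$ we obtain $G_o$ with error at most
\begin{equation}\label{corr}
8\beta^6\delta^2+\eta/2
\end{equation}
while examining at most $N_0=(\beta/\eta)^{O(1)}$ vertices. We abort if this budget is exceeded.

\emph{Step 3: extrapolation.} Let $J=O(\log\kappa)$ be the least integer with $16\beta^6(0.144)^J\le1$. Put $\theta=10^{-3}$ and $\eta=\theta^J$, so that $\kappa\le1/\eta\le\kappa^{O(1)}$. Take a grid of spacing $\theta/(2J)$ ending at $u=0$, and divide it into consecutive groups of $J$ points. With $O(\log\kappa)$ groups, the first one lies in $u\le\log(\eta/\kappa)$. There the identity matrix approximates every $G_v(u)$ within $\eta$.

Interpolate $G_v$ on one group by a polynomial of degree $J-1$, and evaluate it at a point of the next group. Cauchy's estimate gives $\|G_v^{(J)}\|/J!\le2$ on the real axis, so the remainder is at most $2\theta^J=2\eta$. The absolute values of the Lagrange weights have sum at most
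\[
\sum_{j=1}^J\frac{(2J)^{J-1}}{(j-1)!\,(J-j)!}\le4^{J-1}e^J .
\]
Data accurate to $3\eta$ therefore give a prediction accurate to $\delta:=12^J\eta$. By the choice of $J$, we have $\delta\le\beta^{-2}$, and \eqref{corr} is at most $\eta$.

\emph{Step 4: recursion.} Suppose a procedure computes $G_v(u)$ within $\eta$, with probability at least $4/5$, for any $v$ and any $u$ in one group. Repeat it $O(\log\kappa)$ times, and select an output that is within $2\eta$ of more than half of the outputs. This gives accuracy $3\eta$ with failure probability at most $1/(10JN_0)$.

For $u$ in the next group, Step 3 then supplies each $\widehat G_v$ within $\delta$, with failure probability at most $1/(10N_0)$. Run Steps 1 and 2, computing each $\widehat G_v$ with fresh randomness when it is first needed.

To analyze this run, imagine that all $\widehat G_v$ are drawn in advance and that each inaccurate one is replaced by $G_v$. On this repaired table the run succeeds with probability at least $9/10$. The actual run agrees with it unless a requested matrix is inaccurate, which has probability at most $1/10$. We thus obtain a procedure for the next group, at $\kappa^{O(1)}$ times the cost. There are $O(\log\kappa)$ groups, which proves the lemma.
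\end{proof}

Next, consider random \emph{histories} $\omega_0,\dots,\omega_n$, where $\omega_0$ is constant and each history determines the earlier ones. Their law is unknown. A \emph{sample} is a draw of $\omega_{k+1}$ given a previously produced value of $\omega_k$. From now on $\E_k$ denotes conditional expectation given $\omega_k$, and $\mathcal K=\bigoplus_{k=0}^nL^2(\sigma(\omega_k))$.

\begin{defn}
An operator $L$ on $\mathcal K^d$ is \emph{local} if
\[
(Lz)_k=\mathcal A_kz_k+\mathcal B_kz_{k-1}+\E_k[\mathcal C_{k+1}z_{k+1}],
\]
where the real matrices $\mathcal A_k,\mathcal B_k,\mathcal C_k$ are known functions of $\omega_k$, and terms out of range are omitted. An operator $F$ on $\mathcal K$ is \emph{$\kappa$-tame} if we know a representation $F=\alpha^\top L^{-1}\alpha'$, with $L$ local and $\alpha,\alpha'\in\mathbb R^d$, in which $n,d,|\alpha|,|\alpha'|,\|L^{-1}\|$ and the norms of all these matrices are at most $\kappa$.
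\end{defn}

Let $\mathsf T_{jk}z$ be the element of $\mathcal K$ whose $j$th component is $\E_jz_k$ and whose other components vanish.

\begin{lemma}\label{lem:tame}
Let $n\le\kappa$.
\begin{enumerate}[(a)]
\item The operators $\mathsf T_{jk}$, and multiplications by known adapted sequences bounded by $\kappa$, are $\kappa^{O(1)}$-tame. So are the adjoint of a $\kappa$-tame operator, its inverse if this has norm at most $\kappa$, the product of two $\kappa$-tame operators, and the sum of at most $\kappa$ of them.
\item If $F$ is $\kappa$-tame and $\mathbf e=(1,0,\dots,0)\in\mathcal K$, then $\langle\mathbf e,F\mathbf e\rangle$ can be computed within $1/\kappa$, with probability at least $3/4$, from $\kappa^{O(\log\kappa)}$ samples.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the usual linearization by Schur complements. For a multiplication $m$, a product $F_1F_2$ and an inverse $F^{-1}$, use respectively
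\[
\begin{pmatrix}I&-m\\0&I\end{pmatrix},\qquad
\begin{pmatrix}L_1&-\alpha_1'\alpha_2^\top\\0&L_2\end{pmatrix},\qquad
\begin{pmatrix}L&\alpha'\\\alpha^\top&0\end{pmatrix}.
\]
These operators are local. Their inverses have norm $\kappa^{O(1)}$ and contain the blocks $m$, $L_1^{-1}\alpha_1'\alpha_2^\top L_2^{-1}$ and $-F^{-1}$. Sums are represented by direct sums, and the adjoint of a local operator is local.

The partial-sum operator $\Sigma$ has norm at most $n+1$ and inverts the local operator $z\mapsto(z_k-z_{k-1})_k$. Finally, $\mathsf T_{jk}$ is $\Sigma$ or $\Sigma^*$ multiplied on both sides by indicators of single components.

(b) The operator $S=\begin{pmatrix}0&L\\L^*&0\end{pmatrix}$ is local, with symmetric matrices $\mathcal A_k$ and with $\mathcal C_k=\mathcal B_k^\top$. It is self-adjoint, its inverse contains $L^{-1}$, and
\[
\|\mathrm i\nu(I+\mathrm i\nu S)^{-1}-S^{-1}\|\le\kappa^2/\nu .
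\]
Take $\nu=3\kappa^5$. It then suffices to compute the time-zero block of $(I+\mathrm i\nu S)^{-1}$ with accuracy $\kappa^{-O(1)}$.

As in \cite{KMN}, form a tree of histories in which each vertex of depth less than $n$ has $N$ independently sampled children. Give each vertex of depth $k$ the weight $N^{-k}$. Replacing $\E_k$ by the average over children turns $S$ into a self-adjoint operator $\widehat S$ with $\|\widehat S\|\le3\kappa$.

Let $e$ be a unit vector at time zero and let $z=(I+\mathrm i\nu S)^{-1}e$, so that $\|z\|\le1$. Evaluate $z$ at the histories of the tree. At each vertex, the residual $(I+\mathrm i\nu\widehat S)z-e$ is $\mathrm i\nu$ times the error of an empirical mean of $N$ conditionally independent terms. So the expected squared norm of the residual is at most $\nu^2\kappa^2/N$.

Since $\|(I+\mathrm i\nu\widehat S)^{-1}\|\le1$, a choice $N=\kappa^{O(1)}$ makes the two time-zero blocks agree to the required accuracy with probability at least $99/100$. After rescaling depth $k$ by $N^{-k/2}$, the operator $\nu\widehat S$ satisfies the hypotheses of Lemma \ref{lem:tree} with parameter $\kappa^{O(1)}$. Apply that lemma, sampling the tree only where it is read.
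\end{proof}

\begin{thm}\label{thm:upper}
There is an absolute constant $C_*$ such that, for $T\ge2$, $\Lambda\ge1$ and $0<\varepsilon<1$,
\[
\mathcal Q(T,\Lambda,\varepsilon)\le\exp\big(C_*\log^2(T\Lambda/\varepsilon)\big).
\]
\end{thm}

\begin{proof}
Put $\kappa=T\Lambda/\varepsilon$. Divide $[0,T+1]$ into equal cells with endpoints $t_k=kh$, where the number of cells is $\lceil\kappa^C\rceil$ for a large absolute constant $C$. Let $\HH_h\subset\HH$ consist of the processes that equal some $z_k\in L^2(\F_{t_k})$ on each cell $(t_k,t_{k+1}]$. Let $\Pi$ be the orthogonal projection onto $\HH_h$.

\emph{Step 1: reduction to step processes.} Define $\mathsf J_h$ and $\mathsf A_h$ by freezing the continuous processes $\mathsf Jz$ and $\mathsf Az$ at the left endpoint of each cell. Then $\|\mathsf J-\mathsf J_h\|\le h$, and It\^o's isometry gives $\|\mathsf A-\mathsf A_h\|=O(\sqrt h)$.

The process $\mathsf J^*z+\mathsf Jz$ is a martingale whose terminal second moment is at most $(T+1)\|z\|^2$. Orthogonality of its increments gives
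\[
\|\mathsf J(I-\Pi)\|=\|(I-\Pi)\mathsf J^*\|\le\sqrt{h(T+1)}+h .
\]
These estimates use no regularity of $\gamma$.

In \eqref{value}, replace $\mathsf J$ by $\mathsf J_h\Pi$ and $\Phi$ by $\Phi_h=(I-\mathsf A_h)^{-1}$, which has norm at most $2\Lambda$. By Lemma \ref{lem:value}, this changes the value by at most $\kappa^{O(1)}\sqrt h$, with an exponent independent of $C$.

The new operators $K$ and $K_0$ satisfy $K=\Pi K\Pi$ and $K_0=\Pi K_0\Pi$. Moreover, $\Phi_h$ preserves $\HH_h$, and $1\in\HH_h$. The new value is therefore given by the same formula on $\HH_h$, built from
\begin{equation}\label{blocks}
\mathsf J_h,\quad\mathsf A_h,\quad\Pi l\Pi,\quad\Pi l_0\Pi,\quad\Pi W_j\Pi\quad(j=0,1,2).
\end{equation}

\emph{Step 2: histories.} Insert the stopping times $\sigma_k=(\tau\vee t_k)\wedge t_{k+1}$ to obtain the sequence $t_0\le\sigma_0\le t_1\le\sigma_1\le\cdots$. The history at one of these times consists of the time itself, the Brownian path so far, and $\tau_0$ if it has occurred.

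By the strong Markov property of $(B,\mathcal P)$, the conditional law of $(B,\tau_0)$ at such a time depends only on the history. It is obtained by continuing $B$ and the construction \eqref{thin}. In particular, the history generates the corresponding $\sigma$-field of $\F$ up to null sets. One sample needs at most one query for each Poisson point in a cell, hence at most one query in expectation.

Identify $\HH_h$ with the components of $\mathcal K$ belonging to the left endpoints $t_k$, up to the factor $h$ in the inner product. Extend the operators \eqref{blocks} by zero on the other components.

\emph{Step 3: tameness.} On the $k$th cell, $z\in\HH_h$ and $\mathsf Mz$ involve only the three variables
\begin{equation}\label{three}
z_k,\qquad\E z_k,\qquad\E[z_k|\F_\tau]=\sum_j\I_{t_j<\tau\le t_{j+1}}\E[z_k|\F_{\sigma_j}].
\end{equation}
The quadratic forms of $l,l_0,W_j$ on $\HH_h$ are sums of expected weighted squares of these variables. The weights are bounded known functions of $\tau_0$. For $W_0$ we use \eqref{comp} to eliminate $\gamma$ from them. We can multiply by such a weight after moving the variable to the last component of $\mathcal K$. Thus each corresponding operator is a sum of $\kappa^{O(1)}$ products, each with $O(1)$ factors that are multiplications or operators $\mathsf T_{jk}$. The same is true of $(\mathsf J_hz)_k=h\sum_{j<k}z_j$.

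The increment of $\mathsf Az$ over the $k$th cell is a linear combination of the variables \eqref{three}. Its coefficients are the integrals over that cell of
\[
a\,dt+c\,dB,\qquad\I_{t<\tau}(\overline a\,dt+\overline c\,dB),\qquad\I_{t\ge\tau}(\overline a\,dt+\overline c\,dB).
\]
These are known functions of the history. Replace each stochastic integral $\Delta$ among them by $\Delta\I_{|\Delta|\le1}$, which makes the coefficients bounded.

The variable $\zeta$ multiplying $\Delta$ is measurable at the time when the integration starts. This time is $t_k$ in the first two cases. In the third it is $\sigma_k$, after we include the factor $\I_{\tau\le t_{k+1}}$ in $\zeta$. The Burkholder--Davis--Gundy inequality gives
\[
\E[\zeta^2\Delta^2\I_{|\Delta|>1}]\le\E[\zeta^2\Delta^6]=O(h^3)\,\E\zeta^2 .
\]
Summing over the cells, we see that the truncation changes $\mathsf A_h$ on $\HH_h$ by $O(T\sqrt h)$ in norm. For large $C$, the resulting value $V_h$ therefore satisfies $|V_h-V|\le\varepsilon/2$.

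By Lemma \ref{lem:tame}(a), all the operators \eqref{blocks} are now $\kappa^{O(1)}$-tame. Formula \eqref{value} uses a fixed number of sums, products, adjoints and inverses, and each inverse has norm $\kappa^{O(1)}$. Also $1=\sum_k\mathsf T_{2k,0}\mathbf e$. Hence $V_h=\langle\mathbf e,F\mathbf e\rangle$ for a $\kappa^{O(1)}$-tame operator $F$.

Lemma \ref{lem:tame}(b) gives $V_h$ within $\varepsilon/2$, with probability at least $3/4$, from $\kappa^{O(\log\kappa)}$ samples. Abort if the number of queries exceeds $100$ times this bound. By Markov's inequality, the success probability remains above $2/3$.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together answer Problem \ref{prob}, up to the constant in the exponent, in the range of polynomial growth.

\begin{thm}
For each $s>0$ there is a constant $C_s$ such that, for all sufficiently large $T$, all $\Lambda\in[1,T^s]$ and all $\varepsilon\in[T^{-s},1/3]$,
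\[
T^{c_*\log T}\le\mathcal Q(T,\Lambda,\varepsilon)\le T^{C_s\log T}.
\]
\end{thm}

The growth condition cannot be dropped from the upper bound.

\begin{example}\label{ex:growth}
Let $T=4n+2$ and $q_j=1$, and let unmentioned coefficients vanish. Take $b_0=1$ on $[0,1]$. Take $a=1$ on the next $n$ unit intervals, whose Brownian increments have signs $\xi_1,\dots,\xi_n$. Then let $\gamma=f(\xi)$ for $3n$ time units, and $p_0=\chi$ on the last unit interval.

The leader minimizes $\E\int_0^1v_0^2\,dt+\alpha\,\E X^2(1)$, where $\alpha=e^{2n}\E e^{-3nf(\xi)}$. Hence $V=\alpha/(1+\alpha)$. If $f\equiv1$, then $\alpha=e^{-n}$. If $f$ has a single zero, then $\alpha\ge(e^2/2)^n$. When that zero is placed uniformly at random, distinguishing the two cases with probability $2/3$ requires at least $2^n/3$ queries. By Lemma \ref{lem:value}, the gap in $V$ survives adding a sufficiently small positive constant to all state weights. So accuracy $1/3$ needs $2^{\Omega(T)}$ queries under Assumption \ref{ass} alone.
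\end{example}

\section{Conclusions}

In the game of \cite{GHW}, with bounded coefficients, no jump at the exit and polynomial growth, the leader's initial gain has query complexity $T^{\Theta(\log T)}$. This does not say that a feedback representation fails to exist. It limits what one can achieve: no representation, by Riccati equations or otherwise, yields a method that works for all intensities with polynomially many evaluations. The same limit applies to regression and neural-network solvers that access the intensity by evaluating it.

The lower bound is a worst-case statement. It uses discontinuous path-dependent intensities, control coefficients that vanish on some intervals, and state weights that may be polynomially small in $T$. We make no such claim for Markovian intensities, or for games whose weights and control coefficients are bounded away from zero uniformly in $T$. The upper bound counts evaluations of the intensity and not arithmetic operations. The sharp joint dependence on $T$, $\Lambda$ and $\varepsilon$ outside the polynomial range remains open.

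\end{document}
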